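# A polynomial recourse algorithm for robust sizing with battery types of different capacities and power limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Billionnet, Costa and Poirion showed that the worst-case fuel cost of a stand-alone hybrid system under budgeted uncertainty can be computed in polynomial time when all battery elements are identical. We ask what happens when the bank mixes $n$ types with arbitrary capacities, charge limits and discharge limits. The direct extension of their dynamic program has $2^n$ states per period. We give an exact algorithm which is polynomial in the number of periods and linear in $n$.

The elements must be initially empty, have constant limits and share one rate of return. We treat two regimes. In the first, elements cannot charge one another and each demand deviation is all-or-nothing. In the second, storage is lossless, transfers are allowed and deviations may be fractional. The algorithm rests on a single hierarchy of time intervals which describes the dual solutions of all battery types at once. It also gives the sizing problem a mixed-integer formulation of polynomial size, with the production equipment fixed in the first regime. Finally, we show that the recourse problem becomes NP-hard if the limits vary with time, or if fractional deviations are allowed in the first regime.

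## 1 Introduction

An isolated energy system may combine several kinds of storage, some chosen for their capacity and others for their power. In [6], a park of wind turbines, photovoltaic (PV) panels and batteries is sized against the worst scenario of a budgeted uncertainty set [4], and a fuel generator covers any shortage. The central result of [6] is that the recourse problem, i.e. the computation of the worst fuel cost of a given park, is polynomial. The proof uses the fact that the elements of the bank are identical and thus form one battery. It is natural to ask whether the result itself depends on this fact.

Earlier work does not settle the question. In [3], the separation problem of two-stage robust network flow is shown to be NP-hard, and tractable for totally ordered networks and arborescences. In [5] and [1], worst scenarios are computed by dynamic programming for problems governed by one cumulated quantity, such as an inventory. Banks of unequal batteries have mostly been studied from other angles. In [7] and [16], dispatch rules minimizing the unserved energy are given. In [2] and [13], the profiles that a fleet can serve are described exactly by constraints indexed by sets of periods. In [11], the cost of operating a fleet without foresight is studied. We know of no algorithm for the worst case over a budgeted set which is polynomial in both the number of types and the number of periods.

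In this paper, we give such an algorithm for initially empty elements with constant limits and a common rate of return. It applies when elements cannot charge one another and deviations are all-or-nothing. It also applies when storage is lossless and transfers are free. For $n$ types, $T$ periods and a budget $\bar\delta$, it uses
$$O\big(nT^2+T^7(\bar\delta+1)^3\big)$$
arithmetic operations. This is a complexity result: the exponent is too large for an hourly model of a whole year, and we report no experiments.

The method is as follows. Duality replaces a scenario by a binary word, on which each battery type solves its own optimization problem. We observe that all these solutions are level sets of the nearly-isotonic regressions of the word, for various penalties. It is known that the constant blocks of such a regression can only merge as the penalty grows [8, 14], and the link between level sets and minimum cuts is also known [10]. We show that the whole merging history can be certified by local tests on a few integers. This allows us to optimize over the word itself, by a recursion on intervals of the kind used in parsing [15]. The facts we need about regression are proved below.

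Section 2 fixes the notation. Section 3 treats a single scenario and introduces merge forests. Section 4 states the robust model, Section 5 solves its recourse problem, and Section 6 derives a compact formulation of the sizing problem. Section 7 discusses other uncertainty sets and two hard variants.

## 2 Operation of a mixed bank

The horizon has $T$ periods. The park contains $x^p$ panels, $x^w$ turbines and $x_i$ battery elements of type $i$, for $i=1,\dots,n$. An element of type $i$ has a capacity $K_i>0$. In one period it can be charged by at most $a_i>0$ and discharged by at most $b_i>0$. The elements of one type act as a single battery whose three parameters are multiplied by $x_i$. The rate of return $\gamma\in(0,1]$ is the same for all types. All data are rational.

Let $d_t$ be the net demand in period $t$, that is, the demand minus the wind and solar production. We write $d^+=\max(d,0)$ and $d^-=\max(-d,0)$. Let $e^{in}_{it}$, $e^{out}_{it}$ and $e^b_{it}$ be the charge, discharge and load of type $i$, and let $e^g_t\ge0$ be the energy supplied by the generator. For all $i$ and $t$,

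$$\gamma\sum_i e^{out}_{it}-\sum_i e^{in}_{it}+e^g_t\ge d_t, \tag{1}$$

$$0\le e^{in}_{it}\le x_ia_i,\qquad 0\le e^{out}_{it}\le x_ib_i, \tag{2}$$

$$e^b_{it}=e^b_{i,t-1}+e^{in}_{it}-e^{out}_{it},\qquad 0\le e^b_{it}\le x_iK_i,\qquad e^b_{i0}=0. \tag{3}$$

We consider two regimes.

- **No transfer (NT).** In each period, either all the $e^{in}_{it}$ or all the $e^{out}_{it}$ are zero. This is the physical rule imposed on the bank in [6], and for $n=1$ we recover the model of that paper.
- **Free transfer (FT).** We have $\gamma=1$ and there is no further constraint.

In both regimes, $F(x,d)$ denotes the minimum of $\sum_t e^g_t$. As in [6], the operator knows the scenario.

## 3 The problem for one scenario

### 3.1 From a scenario to a binary word

Let $B=\sum_i x_ib_i$. We give each period two *options*, each made of a letter in $\{0,1,*\}$ and a reward.

| Regime | Net demand $d$ | Options (letter, reward) |
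|---|---|---|
| NT | $d\ge0$ | $(1,\ d-\gamma B)$ and $(*,\ 0)$ |
| NT | $d<0$ | $(0,\ 0)$ and $(*,\ \gamma d)$ |
| FT | any | $(1,\ d-B)$ and $(0,\ 0)$ |

Choosing one option per period and deleting the stars gives a word $y\in\{0,1\}^m$, with $m\le T$. We define

$$G_i(y)=\max_{s\in\{0,1\}^m}\ \sum_{k=1}^m s_k\big(b_iy_k-a_i(1-y_k)\big)-K_i\sum_{k=1}^{m-1}(s_{k+1}-s_k)^+, \tag{4}$$

with $G_i=0$ for the empty word.

**Proposition 1.** *In both regimes, $F(x,d)$ is the maximum, over all choices of options, of the sum of the rewards plus $\gamma\sum_i x_iG_i(y)$.*

*Proof.* Consider a network with a source, a sink, period nodes $t$ and storage nodes $(i,t)$. Its arcs are:

- source $\to t$, of capacity $d_t^-$, and $t\to$ sink, of capacity $d_t^+/\gamma$;
- $(i,t)\to(i,t+1)$, of capacity $x_iK_i$;
- charging arcs $t\to(i,t)$, of capacity $x_ia_i$;
- discharging arcs $(i,t)\to t$, of capacity $x_ib_i$.

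In regime NT, we keep the charging arcs of period $t$ only if $d_t<0$, and its discharging arcs only if $d_t\ge0$. Let $\varphi$ be the maximum flow value. We first prove that

$$F(x,d)=\sum_t d_t^+-\gamma\varphi. \tag{5}$$

A maximum flow defines an operation of the bank with this fuel consumption. Conversely, take any operation, and let $j_t$ and $o_t$ be the positive and negative parts of $\sum_i(e^{in}_{it}-e^{out}_{it})$. In both regimes, (1) and $e^g_t\ge0$ imply
$$e^g_t\ge d_t^++(j_t-d_t^-)^+-\gamma\min(o_t,d_t^+/\gamma).$$
Put $J=\sum_t(j_t-d_t^-)^+$ and $Y=\sum_t\min(o_t,d_t^+/\gamma)$.

The operation is a flow in which $j_t$ enters and $o_t$ leaves at node $t$, and the final loads leave at the nodes $(i,T)$. Decompose it into paths and cycles. Discard the cycles, the paths ending in a final load, and the flow exceeding the capacities of the sink arcs. The remaining value is $Y$. Discarding at most $J$ more makes the flow respect the source arcs. In regime NT, the remaining paths visit no intermediate period node, start in a period with $d_t<0$ and end in one with $d_t>0$, so they use only kept arcs. Hence $\varphi\ge Y-J$. Since $\gamma\le1$,
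$$\sum_te^g_t\ge\sum_td_t^++J-\gamma Y\ge\sum_td_t^+-\gamma\varphi,$$
which proves (5).

We now replace $\varphi$ by the minimum capacity of a cut. Set $s_{it}=1$ if $(i,t)$ is on the sink side, and $s_{it}=0$ otherwise. The two possible sides for node $t$ correspond to the two options of period $t$. For instance, in regime NT with $d_t\ge0$, period $t$ contributes to (5) the amount $d_t-\gamma\sum_ix_ib_i(1-s_{it})$ if $t$ is on the sink side, and $0$ otherwise. In each row of the table, the contribution is the reward of the option, plus $\gamma\sum_ix_ib_is_{it}$ if its letter is $1$, or minus $\gamma\sum_ix_ia_is_{it}$ if its letter is $0$. The storage arcs contribute $-\gamma x_iK_i(s_{i,t+1}-s_{it})^+$.

For fixed options, the maximization over $s$ separates by type. Starred periods can be deleted: removing an entry of a binary sequence never increases its number of ascents, and inserting a copy of a neighbour leaves this number unchanged. We obtain (4). □

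Proposition 1 gives a chronological dynamic program with states $(s_{1t},\dots,s_{nt})\in\{0,1\}^n$. The function of the loads studied in [6], which has two affine pieces for one battery, may also have $2^n$ pieces. Indeed, a last period with a very large demand requires the fuel $d_T-\gamma\sum_i\min(e^b_{i,T-1},x_ib_i)$. We therefore abandon the chronological order.

### 3.2 Merge forests

A *signature* is a tuple $\sigma=(N,P,\varepsilon,\varepsilon')$ of integers with $1\le N\le T$, $0\le P\le N$ and $\varepsilon,\varepsilon'\in\{0,1\}$. It will describe a block of $N$ consecutive letters, $P$ of which are ones, with a *label* at each end. Its *level* at *scale* $w\ge0$ is
$$u_\sigma(w)=\frac{P+(\varepsilon'-\varepsilon)w}{N}.$$

Two signatures $\sigma_1=(N_1,P_1,\varepsilon,\eta)$ and $\sigma_2=(N_2,P_2,\eta,\varepsilon')$, with $N_1+N_2\le T$, are *mergeable* if their levels have different slopes and meet at a scale $w(\sigma_1,\sigma_2)\ge0$. We then put
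$$\sigma_1\oplus\sigma_2=(N_1+N_2,\,P_1+P_2,\,\varepsilon,\,\varepsilon').$$
The level of $\sigma_1\oplus\sigma_2$ is a weighted mean of the other two, so the three levels coincide at $w(\sigma_1,\sigma_2)$. Solving for this scale shows that it belongs to
$$\mathcal W=\{p/q:\ p,q\in\mathbb N,\ p\le T^2,\ 1\le q\le T\}.$$

A *merge forest* of a word $y\in\{0,1\}^m$ is a sequence of ordered binary trees whose leaves are $1,\dots,m$ from left to right. It comes with labels $\varepsilon_0,\dots,\varepsilon_m$, and each node has a signature and a scale, subject to three conditions.

1. Leaf $k$ has signature $(1,y_k,\varepsilon_{k-1},\varepsilon_k)$ and scale $0$.
2. The children of an internal node have mergeable signatures $\sigma_1,\sigma_2$. The node has signature $\sigma_1\oplus\sigma_2$ and scale $w(\sigma_1,\sigma_2)$, and this scale is at least the scale of each child.
3. Every root has both labels equal to $0$, and the ratios $P/N$ of the roots are nonincreasing from left to right.

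These conditions do not involve the batteries.

**Proposition 2.** *Every binary word of length at most $T$ has a merge forest.*

*Proof.* We let $w$ increase from $0$ and merge neighbouring blocks when their levels meet. The details, including the treatment of ties, are in Annex 1. □

A node is *alive* at $w$ if its scale is at most $w$ and it is either a root or the child of a node of scale greater than $w$. The nodes alive at $w$ partition the word into blocks. For each battery type, we define
$$w_i=\frac{K_i}{a_i+b_i},\qquad c_i(N,P,\varepsilon,\varepsilon')=\big(b_iP-a_i(N-P)+K_i(\varepsilon'-\varepsilon)\big)^+.$$

**Proposition 3.** *For every merge forest of $y$ and every type $i$, the value $G_i(y)$ is the sum of $c_i(\sigma)$ over the signatures $\sigma$ of the nodes alive at $w_i$.*

*Proof.* Let $u_k(w)$ be the level at $w$ of the alive node containing leaf $k$. A node and its children have the same level at the scale of the node. Hence $u_k$ is continuous and piecewise affine, and $u_k(0)=y_k$.

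*Step 1: the labels give the direction of the jumps.* For $1\le k<m$, let $\hat w$ be the scale of the lowest common ancestor of $k$ and $k+1$. We take $\hat w=\infty$ if they are in different trees. For $w<\hat w$, the alive node containing $k$ has right label $\varepsilon_k$, and the one containing $k+1$ has left label $\varepsilon_k$. For $w\ge\hat w$, we have $u_k=u_{k+1}$.

If $\varepsilon_k=1$, then $\hat w$ is finite by condition 3. On $[0,\hat w]$, the function $u_k$ is nondecreasing and $u_{k+1}$ is nonincreasing. As they are equal at $\hat w$, we have $u_k\le u_{k+1}$ at every scale.

If $\varepsilon_k=0$, then $u_k$ is nonincreasing and $u_{k+1}$ is nondecreasing before $\hat w$. They are equal at $\hat w$ if it is finite. Otherwise $u_k\ge u_{k+1}$ for large $w$, by condition 3. In both cases $u_k\ge u_{k+1}$ at every scale.

*Step 2: a dual solution.* Put $z_k(w)=\sum_{l\le k}(u_l(w)-y_l)$. The terms of one alive node sum to $(\varepsilon'-\varepsilon)w$, and $\varepsilon_0=0$. Hence $z_k(w)=\varepsilon_kw$ whenever an alive node ends at $k$. In particular $z_0=z_m=0$.

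If $k$ is the $j$-th letter of an alive node with signature $(N,P,\varepsilon,\varepsilon')$, the right derivative of $z_k$ is $\varepsilon+(j/N)(\varepsilon'-\varepsilon)$, which lies in $[0,1]$. Since $z_k$ is continuous and $z_k(0)=0$, we get $0\le z_k(w)\le w$.

*Step 3: optimality.* Take $w=w_i$ and $\theta=a_i/(a_i+b_i)$. We have $y_k=u_k-z_k+z_{k-1}$. After division by $a_i+b_i$, the objective of (4) is therefore
$$\sum_ks_k(y_k-\theta)-w\sum_{k<m}(s_{k+1}-s_k)^+=\sum_ks_k(u_k-\theta)+\sum_{k<m}\big[z_k(s_{k+1}-s_k)-w(s_{k+1}-s_k)^+\big].$$
By Step 2 each bracket is nonpositive, so this is at most $\sum_k(u_k-\theta)^+$.

Now choose $s_k=1$ exactly when $u_k>\theta$. If $s_k<s_{k+1}$, an alive node ends at $k$, and Step 1 gives $\varepsilon_k=1$, so $z_k=w$. If $s_k>s_{k+1}$, we get $z_k=0$ in the same way. All the brackets vanish and the bound is attained. Thus
$$G_i(y)=(a_i+b_i)\sum_k(u_k-\theta)^+,$$
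and an alive node of signature $\sigma$ contributes $c_i(\sigma)$ to this sum. □

For example, take $y=01101$ with labels $(0,1,0,0,1,0)$. Letters 2 and 3 merge at scale $0$, letters 4 and 5 merge at scale $1/2$, and letter 1 joins $\{2,3\}$ at scale $2/3$. The two roots have levels $2/3$ and $1/2$. For $(a_i,b_i,K_i)=(1,3,3/2)$ we have $w_i=3/8$. The alive nodes are $\{1\},\{2,3\},\{4\},\{5\}$, and $G_i(y)=\frac12+\frac92+\frac12+\frac32=7$.

We can now sum over the types. Define
$$\Psi_\sigma(w)=\gamma\sum_{i:\,w_i<w}x_ic_i(\sigma),$$
and, for a mergeable pair with $w=w(\sigma_1,\sigma_2)$,
$$A(\sigma_1,\sigma_2)=\Psi_{\sigma_1}(w)+\Psi_{\sigma_2}(w)-\Psi_{\sigma_1\oplus\sigma_2}(w).$$
By Proposition 3, a node of signature $\sigma$ and scale $w$ contributes $\Psi_\sigma(w')-\Psi_\sigma(w)$ to $\gamma\sum_ix_iG_i(y)$. Here $w'$ is the scale of its parent, or $\infty$ for a root. Since $\Psi_\sigma(0)=0$, regrouping the terms gives, for every merge forest,

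$$\gamma\sum_ix_iG_i(y)=\sum_{\text{internal nodes}}A(\sigma_1,\sigma_2)+\sum_{\text{roots}}\Psi_\sigma(\infty). \tag{6}$$

Each term depends only on one or two signatures, whatever the number of types.

## 4 The robust model

Let $D_t$ be the nominal demand, $\Delta_t$ its maximum deviation, and $E^p_t$, $E^w_t$ the unit productions. The budgeted scenarios are

$$d_t=D_t+\delta_t\Delta_t-E^p_tx^p-E^w_tx^w,\qquad \delta\in\{0,1\}^T,\qquad \sum_t\delta_t\le\bar\delta, \tag{7}$$

where $\bar\delta$ is an integer.

**Remark 1.** In regime FT, $F(x,d)$ is the value of a linear program with right-hand side $d$, so it is convex in $d$. Allowing $0\le\delta_t\le1$ in (7) then leaves the worst case unchanged. In regime NT this is true for one type [6], but not for two (Section 7.2).

It is convenient to work with a more general description. A *scenario graph* has its nodes in layers $0,\dots,T$, with a single node $o$ in layer $0$. Each arc joins a layer $t-1$ to layer $t$ and carries a value of $d_t$, which is an affine function of $(x^p,x^w)$. The set $\mathfrak D$ of scenarios consists of the paths from $o$ to layer $T$, and we assume that it is not empty. Let $M$ be the total number of nodes and arcs. For (7), a node records the period and the budget already spent, so $M=O(T(\bar\delta+1))$.

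With unit costs $C^p$, $C^w$, $C_i$ and a fuel cost $C^g>0$, the recourse problem $R(x)$ and the robust problem $RP$ are
$$v(R(x))=C^g\max_{d\in\mathfrak D}F(x,d),\qquad \min_x\ C^px^p+C^wx^w+\sum_iC_ix_i+v(R(x)).$$
The minimum is over nonnegative integer vectors with given upper bounds.

## 5 Solving the recourse problem

The following proposition is our main result.

**Proposition 4.** *Consider $n$ types of initially empty elements with constant limits and a common rate of return, in regime NT or FT. For a scenario graph of size $M$, the value $v(R(x))$ and a worst scenario can be computed with $O(nT^2+M^3T^4)$ arithmetic operations on numbers of polynomial size. For the budgeted set (7), the bound is $O(nT^2+T^7(\bar\delta+1)^3)$.*

*Proof.* Replace each arc of the scenario graph by two parallel arcs, one for each of its options. Every arc now has a letter and a reward $r$. By Propositions 1 and 2 and identity (6), $v(R(x))/C^g$ is the maximum of

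$$\text{sum of the rewards}+\sum_{\text{internal nodes}}A(\sigma_1,\sigma_2)+\sum_{\text{roots}}\Psi_\sigma(\infty) \tag{8}$$

over all paths from $o$ to layer $T$ and all merge forests of their words. We use two tables.

- $V(p,q,\sigma,w)$, for $w\in\mathcal W$, concerns the paths from $p$ to $q$ whose first letter is not a star. The word of the path must carry one tree satisfying conditions 1 and 2, whose root has signature $\sigma$ and scale at most $w$. The entry is the largest sum of the rewards and of the terms $A$ of this tree.
- $H(q,\rho)$, where $\rho$ ranges over the ratios $P/N$, is the largest value of (8) over the paths from $o$ to $q$ and the merge forests of their words in which every root has a ratio at least $\rho$.

An entry is $-\infty$ if no such object exists. We claim that each entry is the maximum of the lower bounds given by the following rules.

**(R1)** For an arc $(p,q)$ with letter $y\in\{0,1\}$ and any labels $\varepsilon,\varepsilon'$,
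$$V(p,q,(1,y,\varepsilon,\varepsilon'),0)\ge r.$$

**(R2)** For a starred arc $(q,q')$,
$$V(p,q',\sigma,w)\ge V(p,q,\sigma,w)+r.$$

**(R3)** For consecutive elements $w<w'$ of $\mathcal W$,
$$V(p,q,\sigma,w')\ge V(p,q,\sigma,w).$$

**(R4)** For a mergeable pair with $w=w(\sigma_1,\sigma_2)$ and a node $h$ in a layer strictly between those of $p$ and $q$,
$$V(p,q,\sigma_1\oplus\sigma_2,w)\ge V(p,h,\sigma_1,w)+V(h,q,\sigma_2,w)+A(\sigma_1,\sigma_2).$$

**(R5)** $H(o,\rho)\ge0$, and for a starred arc $(q,q')$,
$$H(q',\rho)\ge H(q,\rho)+r.$$

**(R6)** For $\sigma=(N,P,0,0)$ and $\rho\le P/N$,
$$H(q,\rho)\ge H(p,P/N)+V(p,q,\sigma,T^2)+\Psi_\sigma(\infty).$$

Each rule builds an admissible object from admissible objects. In particular, (R4) enforces condition 2 and (R6) enforces condition 3.

Conversely, consider a path with a tree. If the tree is a leaf, the path is one unstarred arc followed by starred arcs, and it is obtained from (R1), (R2) and (R3). Otherwise, cut the path just before the first letter of the right subtree, and apply (R4) and then (R3). For a path with a nonempty forest, cut just before the first letter of the last tree and apply (R6). A path with an empty word is obtained from (R5). This proves the claim by induction.

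We compute $V$ by increasing distance between the layers of $p$ and $q$, and then by increasing $w$. We then compute $H$ layer by layer. Finally, $v(R(x))$ is $C^g$ times the largest $H(q,0)$ with $q$ in layer $T$. Backtracking gives a worst scenario.

There are $O(T^2)$ signatures and $O(T^3)$ scales. We sort $\mathcal W$ and locate each $w_i$ in it by binary search. All the values $\Psi_\sigma(w)$ are then obtained as partial sums in $O(nT^2+T^5)$ operations. The scales and values $A$ of all mergeable pairs take $O(T^4\log T)$ more.

Rules (R1)–(R3) have $O(M^2T^5)$ instances. Rule (R4) has $O(M^3T^4)$ instances, since its scale is determined by the two signatures. Rules (R5) and (R6) have $O(M^2T^4)$ instances. As $M>T$, the stated bound follows. Every finite entry is a sum of $O(T)$ rewards and precomputed values, so it has polynomial size. □

## 6 Solving the robust problem

The rules above are linear inequalities, so the recursion can be embedded in the design problem by the method of [12].

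**Proposition 5.** *Under the assumptions of Proposition 4:*

- *in regime FT, $RP$ is equivalent to a mixed-integer linear program with $n+2$ bounded integer variables and $O(M^3T^4)$ other variables and constraints;*
- *in regime NT, the same holds with $n$ integer variables for each fixed pair $(x^p,x^w)$.*

*These programs can be built in polynomial time. If the design variables are continuous, they are linear programs.*

*Proof.* The scales $w_i$ and the numbers $c_i(\sigma)$ do not depend on $x$, so $\Psi$ and $A$ are linear in $(x_1,\dots,x_n)$. In regime FT, the letters do not depend on $x$ and the rewards are affine in $x$. In regime NT, this is true once $(x^p,x^w)$ is fixed, since the signs of the net demands are then fixed. In both cases the list of rules, and hence the set of finite entries, is independent of the remaining design variables.

Introduce one real variable for each finite entry, and impose all the rules which involve only finite entries. Add a variable $z$ with $z\ge C^gH(q,0)$ for every finite entry of this form with $q$ in layer $T$. Minimize the investment cost plus $z$.

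For fixed $x$, the true entries satisfy these constraints. By induction in the order of computation, every feasible solution is at least as large as the true entries. The least feasible $z$ is therefore $v(R(x))$. □

Thus the exponential family of constraints generated in [6] can be replaced by a polynomial family, whose cardinality has a bound independent of the number of battery types.

## 7 Other uncertainty sets and hard variants

### 7.1 Production budgets and linked periods

Proposition 4 applies to the other binary uncertainty models of [6] whenever they have a scenario graph of polynomial size.

- With separate budgets for demand, wind and sun, a node records three counters.
- With a bound on $\sum_t|\delta_t-\delta_{t-1}|$, it also records the last value of $\delta$ and the number of switches.
- With at most $\bar T$ deviations in any window of $L$ periods, it records the deviations in the last window. The graph has polynomial size if $\bar T$ is fixed or if $L=O(\log T)$.

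These constraints can be combined.

### 7.2 Two assumptions that cannot be dropped

For one battery, fractional and binary deviations give the same worst case. A second type separates the two problems sharply.

**Proposition 6.** *In regime NT, if $\delta\in\{0,1\}^T$ is replaced by $\delta\in[0,1]^T$ in (7), computing $v(R(x))$ is NP-hard, even with $n=2$, $\gamma=1$ and $\bar\delta=1$.*

The tractability in Proposition 4 also depends on the limits being the same in every period.

**Proposition 7.** *If the limits $a_i$ and $b_i$ may depend on the period and may vanish, computing $v(R(x))$ for the set (7) is strongly NP-hard in both regimes.*

Both reductions are given in Annex 2.

## 8 Conclusion

The recourse problem of [6] remains polynomial for a bank with any number of different capacities and power limits, in the two regimes that we considered. The reason is that one merge forest describes the dual solutions of all the types, and that such a forest can be built together with the scenario.

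Our proof does not cover unequal rates of return, transfers between elements with losses, or arbitrary initial loads. We leave the complexity of these cases open. It would also be useful to lower the exponent enough to treat long hourly horizons.

## Annex 1. Proof of Proposition 2

The empty word has the empty forest, so let $m\ge1$. Put $\varepsilon_0=\varepsilon_m=0$. Put $\varepsilon_k=1$ if $y_k<y_{k+1}$ and $\varepsilon_k=0$ if $y_k>y_{k+1}$. Inside a maximal run of equal letters, give every boundary the label opposite to the one at the left end of the run.

Start at scale $0$ with one block per letter. We maintain the following property:

(P) At a boundary with label $1$, the left level is at most the right level. At a boundary with label $0$, it is at least the right level.

It holds initially. At the current scale, merge into one block each maximal group of two or more consecutive blocks with equal levels. Neighbouring blocks then have different levels. Increase the scale until two neighbouring levels meet, and repeat. Merging does not change the levels at the current scale, and neighbouring levels never cross. Hence (P) is preserved.

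We must show that a group can be merged by a succession of mergeable pairs. Let $\eta_0,\dots,\eta_r$ be its labels, with $r\ge2$. They are not all equal. At scale $0$ this follows from our choice of labels. At a later scale, two levels which have just met have different slopes, whereas equal labels would make all the slopes zero.

Two neighbouring blocks with labels $(\varepsilon,\eta)$ and $(\eta,\varepsilon')$ have slopes $(\eta-\varepsilon)/N_1$ and $(\varepsilon'-\eta)/N_2$. One of these is nonnegative and the other is nonpositive, so they differ unless $\varepsilon=\eta=\varepsilon'$. It is therefore enough to delete the interior labels one at a time, never deleting a label equal to both of its neighbours.

- If $\eta_0\ne\eta_r$, then as long as interior labels remain, one of them differs from a neighbour. We delete it.
- If $\eta_0=\eta_r$, we choose an interior label different from them. We treat the two sides of this label by the first case, and delete it last.

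All the blocks formed in this way have the same level at the current scale, which is therefore the scale of each new node. Conditions 1 and 2 follow.

The process stops after at most $m-1$ merges, in a state where no two neighbouring levels will ever meet. Suppose that a remaining boundary has label $1$, and take the leftmost one. The block on its left has labels $(0,1)$, so its level tends to infinity. The level on its right is nonincreasing and, by (P), currently larger. The two levels would meet, which is a contradiction. Hence all remaining labels are $0$, the levels are the constants $P/N$, and (P) gives condition 3. □

## Annex 2. Complexity of the two variants

In both reductions $\gamma=1$, $C^g=1$ and one element of each type is installed.

*Proof of Proposition 6.* We reduce from Subset Sum [9]: given positive integers $\alpha_1,\dots,\alpha_m\le S$, decide whether some of them sum to $S$. Take
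$$(K_1,a_1,b_1)=(6S,6S,2S),\qquad (K_2,a_2,b_2)=(S,S,S).$$
For each $j$, create four consecutive periods with net demands
$$-7S,\qquad 3S,\qquad -2\alpha_j+2S\delta_j,\qquad 2S+\alpha_j.$$
Only the third period is uncertain, and $\sum_j\delta_j\le1$.

By the proof of (5), we may assume that the batteries are charged only from surpluses. The first period can fill both of them, so the groups of four periods are independent.

The second and fourth periods require $5S+\alpha_j$ in total. Battery 1 supplies at most $4S$ of this amount. Battery 2 supplies at most $S$ plus what it receives in the third period, which is at most $(2\alpha_j-2S\delta_j)^+$. The fuel used in the group is therefore at least
$$f_j=\big(\alpha_j-(2\alpha_j-2S\delta_j)^+\big)^+.$$
This bound is attained. Battery 1 supplies $2S$ in the second and fourth periods and covers any deficit in the third. Battery 2 is emptied in the second period and stores up to $\alpha_j$ of any surplus in the third.

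Now $f_j=\min\big(\alpha_j,(2S\delta_j-\alpha_j)^+\big)\le S\delta_j$, with equality only for $\delta_j=0$ and $\delta_j=\alpha_j/S$. Hence $\sum_jf_j$ can reach $S$ if and only if some of the $\alpha_j$ sum to $S$. □

*Proof of Proposition 7.* We reduce from Clique [9]. Given a graph and an integer $\bar\delta\ge2$, create one battery of capacity $1$ for each edge. The first period has a surplus equal to the number of edges. All charge limits are $1$ in this period and $0$ afterwards. Then create one period for each vertex $v$, with net demand $\delta_v\deg(v)$. The battery of an edge has discharge limit $1$ in the periods of its two ends and $0$ in the others.

Let $U=\{v:\delta_v=1\}$. Only the batteries whose edges meet $U$ can serve demand. Each of them can deliver its unit, since the demand at a vertex of $U$ equals its degree. In both regimes, the fuel is thus $\sum_{v\in U}\deg(v)$ minus the number of edges meeting $U$. This is the number of edges with both ends in $U$. Under the constraint $|U|\le\bar\delta$, it reaches $\binom{\bar\delta}{2}$ if and only if the graph has a clique of size $\bar\delta$. □

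## References

[1] Agra, A., Santos, M. C., Nace, D., & Poss, M. (2016). A dynamic programming approach for a class of robust optimization problems. *SIAM Journal on Optimization*, *26*, 1799–1823.

[2] Angeli, D., Dong, Z., & Strbac, G. (2021). Exact aggregate models for optimal management of heterogeneous fleets of storage devices. arXiv:2111.02395.

[3] Atamtürk, A., & Zhang, M. (2007). Two-stage robust network flow and design under demand uncertainty. *Operations Research*, *55*, 662–673.

[4] Bertsimas, D., & Sim, M. (2004). The price of robustness. *Operations Research*, *52*, 35–53.

[5] Bienstock, D., & Özbay, N. (2008). Computing robust basestock levels. *Discrete Optimization*, *5*, 389–414.

[6] Billionnet, A., Costa, M.-C., & Poirion, P.-L. (2016). Robust optimal sizing of a hybrid energy stand-alone system. *European Journal of Operational Research*, *254*, 565–575.

[7] Evans, M. P., Tindemans, S. H., & Angeli, D. (2019). Minimizing unserved energy using heterogeneous storage units. *IEEE Transactions on Power Systems*, *34*, 3647–3656.

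[8] Friedman, J., Hastie, T., Höfling, H., & Tibshirani, R. (2007). Pathwise coordinate optimization. *Annals of Applied Statistics*, *1*, 302–332.

[9] Garey, M. R., & Johnson, D. S. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

[10] Hochbaum, D. S. (2001). An efficient algorithm for image segmentation, Markov random fields and related problems. *Journal of the ACM*, *48*, 686–701.

[11] Li, S., Shetty, A., Poolla, K., & Varaiya, P. (2019). Optimal resource procurement and the price of causality. arXiv:1906.02907.

[12] Martin, R. K., Rardin, R. L., & Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research*, *38*, 127–138.

[13] Mukhi, K., Loho, G., & Abate, A. (2025). Exact characterization of aggregate flexibility via generalized polymatroids. Preprint.

[14] Tibshirani, R. J., Hoefling, H., & Tibshirani, R. (2011). Nearly-isotonic regression. *Technometrics*, *53*, 54–61.

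[15] Younger, D. H. (1967). Recognition and parsing of context-free languages in time $n^3$. *Information and Control*, *10*, 189–208.

[16] Zachary, S., Tindemans, S. H., Evans, M. P., Cruise, J. R., & Angeli, D. (2021). Scheduling of energy storage. *Philosophical Transactions of the Royal Society A*, *379*(2202).
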